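# The Minimax Regret of Private and Robust Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of $\epsilon$-differentially private multi-armed bandits (MABs) with heavy-tailed rewards under Huber contamination. The result covers bounded raw and bounded central moments of every order $k\ge2$, every privacy budget and every contamination level. It removes the logarithmic gaps and the unmatched additive terms left by Wu, Zhou, Tao and Wang, and this requires improving both their lower and their upper bound. Our algorithm never releases an estimate of a mean and only compares arms. For $\epsilon\le1$ and contamination level at most $1/4$, it is optimal without knowing the contamination level or any range for the means.

## 1 Introduction

In a MAB problem, an agent chooses one of $K$ arms in each of $T$ rounds and observes a random reward. When rewards come from people, they may be heavy-tailed, some may be corrupted, and the agent's later choices should not reveal them. Wu, Zhou, Tao and Wang [WZTW23] model these three issues together. Rewards have a bounded $k$-th moment, each is replaced by an outlier with probability $\alpha$, and the action sequence must satisfy $\epsilon$-differential privacy (DP).

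They prove the regret lower bound $\Omega(\sqrt{KT}+(K/\epsilon)^{1-1/k}T^{1/k}+T\alpha^{1-1/k})$. For raw moments and $\alpha>0$, their upper bound is
$$O\Big(\sqrt{KT\log T}+\Big(\frac{K\log T}{\epsilon}\Big)^{1-\frac1k}T^{\frac1k}+T\alpha^{1-\frac1k}+\frac{K\log T}{\alpha}\Big).$$
For central moments and means in $[-D,D]$, they require $\epsilon\le1$ and $\alpha<0.133$, and the last term becomes $KD(\alpha^{-2}\log T+\epsilon^{-1}\log(DT))$. Their algorithm is tuned with $\alpha$ and $D$. This leaves the following question.

> *What is the exact order of the minimax regret, and must an optimal agent know $\alpha$ and $D$?*

**Our contributions.** We find the exact order for all values of the parameters. For example, let $\epsilon\le1$, $\alpha\le1/4$ and $T\ge K/\epsilon$. Then the minimax regret for central moments is
$$\Theta\Big(\sqrt{KT}+\min\Big\{k,\log\Big(1+\frac{\epsilon T}{K}\Big)\Big\}\Big(\frac K\epsilon\Big)^{1-\frac1k}T^{\frac1k}+T\alpha^{1-\frac1k}+\frac{KD}{\epsilon}\log\Big(1+\frac{\epsilon T}{K}\Big)\Big).$$
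For raw moments the last term is absent. The constants depend on no parameter, including $k$.

**(i)** We strengthen the lower bound (Section 4). It gains the factor $\min\{k,\log(1+\epsilon T/K)\}$, a term linear in $D$, and the correct growth as $\alpha\to1/2$.

**(ii)** We prove matching upper bounds (Sections 5 and 6). The extra $\log T$ factors, the $\log D$ factor and the terms in $1/\alpha$ and $1/\alpha^2$ disappear. The tolerated contamination for central moments rises from $0.133$ to the optimal $1/2$.

**(iii)** For $\epsilon\le1$, one algorithm with inputs $K,T,k,\epsilon$ is optimal for all $\alpha\le1/4$ and all $D\ge1$ at once. Thus private regret minimization needs no prior range for the means, although pure DP mean estimation does.

All proofs are in the Appendix.

## 2 Related Work

**Robust MABs.** Bandits under moment conditions were studied in [BCL13]. For them, [WS21] removes the logarithm from the minimax bound by adapting the MOSS policy [AB09], whose confidence schedule also guides ours. Problem-dependent bounds under Huber contamination appear in [BMM22, AMBM24]. These works do not consider privacy.

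**Private MABs.** For light tails, the problem-dependent privacy cost $K\log T/\epsilon$ is known from [SS18, SS19], and [AB22] proves the minimax lower bound $\sqrt{KT}+K/\epsilon$. Recent work on bounded rewards includes [CZWT26, Luu26]. The latter reports a preprint of Dewasurendra with a sharper minimax rate for bounded rewards. We have not seen that preprint and claim no novelty for the bounded, uncontaminated limit. Private heavy-tailed bandits were studied in [TWZW22], and [ZZ24] treats contamination under local DP. For our model, the best earlier bounds we know are those of [WZTW23].

**Robust and private mean estimation.** Optimal rates for heavy tails are given in [LM21] under contamination and in [KSU20, HKM22] under privacy. Locating a mean in $[-D,D]$ to constant accuracy under pure DP takes $\Omega(\log D/\epsilon)$ samples [KV18, HKM22]. Our statistic draws on three known ideas: clipping around a rough center [KSU20, CRO25], choosing the clipping level by a moment equation [WZZZ21], and extending a statistic stably beyond its natural domain [KNRS13]. We privatize it by adding noise to a Hamming distance, as in [DL09, AD20] and the reductions from privacy to robustness in [HKMN23, AUZ23].

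## 3 Preliminary

Throughout, $T\ge K\ge2$, $k\ge2$, $\epsilon>0$ and $D\ge1$. The symbols $\lesssim$, $\gtrsim$, $O$ and $\Theta$ hide universal constants only.

### 3.1 Private and Robust MABs

We use the model of [WZTW23].

**Definition 1 (Moment classes).** The *raw* class consists of the laws $P$ with $\mathbb E_P|X|^k\le1$. The *central* class consists of the laws with mean $\mu\in[-D,D]$ and $\mathbb E_P|X-\mu|^k\le1$.

**Definition 2 (Huber contamination).** Arm $a$ has an inlier law $P_a$ with mean $\mu_a$ and an arbitrary outlier law $G_a$. Each pull returns an independent sample from $F_a=(1-\alpha)P_a+\alpha G_a$.

**Definition 3 (DP for MABs).** Let $\pi(\mathbf a\mid x)$ be the probability that algorithm $\pi$ plays $\mathbf a\in[K]^T$ when it is fed the rewards $x\in\mathbb R^T$. The algorithm is $\epsilon$-DP if $\pi(\mathbf a\mid x)\le e^\epsilon\pi(\mathbf a\mid x')$ for all $\mathbf a$ and all $x,x'$ that differ in one entry.

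We write $\mathrm{Lap}(b)$ for a variable with density $e^{-|x|/b}/(2b)$. Adding $\mathrm{Lap}(1/\epsilon)$ to a statistic of sensitivity one is $\epsilon$-DP.

### 3.2 Regrets for Private and Robust MABs

Let $\Delta_a=\max_b\mu_b-\mu_a$ and $\Delta_{\max}=\max_a\Delta_a$.

**Definition 4 (Clean and minimax regret).** The clean regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$. The minimax regret is the infimum over $\epsilon$-DP algorithms of the supremum of $\mathcal R_T$ over instances. We denote it by $\mathcal R^{\rm raw}$ or $\mathcal R^{\rm cen}$ according to the class of the inlier laws.

The rates involve two functions:
$$f(x)=\frac{\log(1+xT/K)}{x},\qquad \Phi_\epsilon=\frac K\epsilon\Big(1+\frac{\epsilon T}K\Big)^{1/k}\min\Big\{k,\log\Big(1+\frac{\epsilon T}K\Big)\Big\}.$$

## 4 Lower Bound

**Theorem 1.** *For every $\alpha\in[0,1]$,*
$$\mathcal R^{\rm raw}\gtrsim\sqrt{KT}+\Phi_\epsilon+T\alpha^{1-1/k}.\tag{1}$$
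*For $\alpha\in[0,1/2)$, let $\lambda=(1-2\alpha)\min\{\epsilon,\log\frac{1-\alpha}{\alpha}\}$, so that $\lambda=\epsilon$ when $\alpha=0$. Then*
$$\mathcal R^{\rm cen}\gtrsim\sqrt{KT}+\Phi_\epsilon+T\min\Big\{D,\frac{\alpha^{1-1/k}}{(1-2\alpha)^{1/k}}\Big\}+KD\big(1+f(\lambda)\big).\tag{2}$$
*For $\alpha\ge1/2$, we have $\mathcal R^{\rm cen}\gtrsim DT$.*

The first three terms are the costs of sampling noise, privacy and contamination bias. The last term of (2) is the cost of discarding arms whose gap is of order $D$. In that term, contamination acts like a second privacy constraint with budget $\log\frac{1-\alpha}\alpha$.

**Remark 1.** For fixed $k$ and $T\ge K/\epsilon$, (1) is the bound of [WZTW23]. The new factor in $\Phi_\epsilon$ matters for lighter tails, since $\Phi_\epsilon\to\frac K\epsilon\log(1+\epsilon T/K)$ as $k\to\infty$.

## 5 Our Approach: A Meta-Algorithm

The meta-algorithm accesses rewards only through a private and robust comparison sub-routine $\texttt{PRC}(a,b,u,L)$. This sub-routine pulls arms $a$ and $b$ afresh and answers whether $a$ is better than $b$. The parameter $u\in(0,1]$ is its resolution, and $e^{-L}$ is its error probability.

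Fix a margin $\gamma\in(0,1/2]$. The algorithm tolerates every $\alpha\le(1-\gamma)/2$, and the default is $\gamma=1/2$. Set
$$\kappa=\frac k{k-1},\qquad I(u)=\min\{\gamma^2u^2,\ \gamma\epsilon u^{\kappa}\},\qquad\lambda_0=I(1).$$
A comparison uses about $L/I(u)$ pulls. Since $1<\kappa\le2$,
$$(v/u)\,I(u)\le I(v)\le(v/u)^2I(u)\qquad\text{for }u\le v.\tag{3}$$

**Algorithm 1: Elimination by Comparisons.** Input: $K,T,k,\epsilon,\gamma$. The algorithm stops as soon as it has made $T$ pulls.

1. Let $S_0=[K]$ and $u_\tau=2^{-\tau}$. Let $J\ge0$ be the least integer with $I(u_J)\le K/T$.
2. For phases $\tau=0,\dots,J$, with $L_\tau=2(J-\tau)+4$:
   - choose a leader $\ell_\tau=\texttt{Knockout}(S_\tau,u_\tau,L_\tau)$;
   - form $S_{\tau+1}$ by removing each $a\in S_\tau\setminus\{\ell_\tau\}$ for which $\texttt{PRC}(\ell_\tau,a,u_\tau,L_\tau)$ answers yes.
3. Play $\ell_J$ in all remaining rounds.

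**Algorithm 2: $\texttt{Knockout}(S,u,L)$.**

1. Form a list of length $2^{\lceil\log_2|S|\rceil}$ that contains each arm of $S$ once or twice.
2. In stages $j=1,2,\dots$, while more than one entry remains, split the list into pairs and order each pair as $(a,b)$ by a fair coin. Keep $a$ if $\texttt{PRC}(a,b,u/j^2,L+j)$ answers yes, and keep $b$ otherwise.
3. Return the remaining entry.

Three features give the sharp rate. *First,* each reward enters a single comparison, so the privacy budget is never divided. *Second,* $L_\tau$ decreases to a constant, and the analysis takes no union bound over arms. The best arm may be removed, but the expected loss from this is small. *Third,* the random ordering makes the leader's expected gap at most a constant times the average active gap. Hence the many pulls of the leader increase the regret by only a constant factor.

**Remark 2 (Comparison with existing literature).** Knockout selection with increasing accuracy follows [FOPS17]. Elimination against an approximately best arm follows [KKS13], and the use of fresh batches for privacy follows [SS19]. Contamination creates an obstacle to combining them. If each comparison could be biased by $\alpha^{1-1/k}$, the bias could accumulate over the stages and phases. We avoid this by making all comparisons consistent with one fixed value per arm.

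## 6 Upper Bounds

### 6.1 Private and Robust Comparison

We first extend the mean to a functional $\theta$ defined on all distributions. For a random variable $Y\ge0$, let
$$M_Y=\sup\{M:\mathbb E(Y\wedge M)^k\le1\}\in[1,\infty],\qquad\phi(Y)=\mathbb E[Y\wedge M_Y].$$
Thus $\phi$ clips $Y$ just enough to satisfy the moment bound. Put $B=2(4/\gamma)^{1/k}$ and $W=3B$. For $X\sim F$ with quantile function $Q_F$, define
$$c(F)=\frac4\gamma\int_{1/2-\gamma/8}^{1/2+\gamma/8}Q_F(s)\,ds,$$
$$H(F,c)=c+B\,\phi\Big(\frac{(X-c)_+}B\Big)-B\,\phi\Big(\frac{(c-X)_+}B\Big),\qquad\theta(F)=H(F,c(F)).$$
Write $\theta_a=\theta(F_a)$. For $x\in\mathbb R^n$, write $\hat\theta(x)$ for $\theta$ of the empirical law of $x$. Let $d$ denote Hamming distance.

**Algorithm 3: $\texttt{PRC}(a,b,u,L)$.**

1. Pull $a$ and $b$ each $n=\lceil256L/I(u)\rceil$ times, obtaining $z=(x,y)\in\mathbb R^{2n}$.
2. Let $A=\{(x',y'):\hat\theta(x')-\hat\theta(y')>Wu\}$. Set $\sigma(z)=d(z,A^c)-\frac12$ if $z\in A$, and $\sigma(z)=\frac12-d(z,A)$ otherwise.
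3. Answer yes if and only if $\sigma(z)+\mathrm{Lap}(1/\epsilon)>0$.

**Theorem 2 (Accuracy of Comparisons).** *$\texttt{PRC}$ is $\epsilon$-DP. Suppose that $\alpha\le(1-\gamma)/2$ and that each inlier law has $k$-th central moment at most one, with an arbitrary real mean. Then*
$$|\theta_a-\mu_a|\le2B\alpha^{1-1/k}.\tag{4}$$
*Let $L\ge4$, $0<u\le v\le1$ and $\xi=(\theta_a-\theta_b)/W$. With probability at least $1-e^{-Lv/u}$, the call $\texttt{PRC}(a,b,u,L)$ answers yes if $\xi\ge u+v$, and no if $\xi\le u-v$.*

The error probability does not involve $\alpha$. The algorithm therefore faces a bandit problem with exact values $\theta_a$, and it pays for contamination once, through (4).

**Theorem 3 (Performance Guarantees).** *Algorithm 1 is $\epsilon$-DP. Under the assumptions of Theorem 2,*
$$\mathcal R_T\lesssim\gamma^{-1/k}\Big(\frac{\sqrt{KT}}\gamma+\Phi_{\gamma\epsilon}+T\alpha^{1-1/k}\Big)+\min\Big\{T,\frac K{\lambda_0}\Big\}\Delta_{\max}+f(\lambda_0)\sum_a\Delta_a .$$
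*The same bound holds for any nonempty initial set $S_0\subseteq[K]$, with the regret, the gaps and the sum taken within $S_0$.*

**Remark 3.** The statistic $\hat\theta$ is computed by sorting, and it is nondecreasing in each sample by Lemmas 7 and 8. Its extremes over a Hamming ball are approached by sending the largest samples to $-\infty$ or the smallest to $+\infty$. Hence $\sigma(z)$ can be found from $O(n)$ such evaluations.

### 6.2 Finite Raw Moment Case

Halving the rewards turns the raw moment bound into a central one, so Theorem 3 applies.

**Theorem 4.** *For all $\epsilon>0$ and $\alpha\in[0,1]$,*
$$\mathcal R^{\rm raw}=\Theta\big(\sqrt{KT}+\Phi_\epsilon+T\alpha^{1-1/k}\big).$$
*Algorithm 1 with $\gamma=1/2$, run on the halved rewards, attains this rate for all $\alpha$ simultaneously.*

### 6.3 Finite Central Moment Case

**Theorem 5.** *For all $\epsilon>0$ and $\alpha\in[0,1/2)$, with $\lambda$ as in Theorem 1,*
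$$\mathcal R^{\rm cen}=\Theta\Big(\sqrt{KT}+\Phi_\epsilon+T\min\Big\{D,\frac{\alpha^{1-1/k}}{(1-2\alpha)^{1/k}}\Big\}+KD\big(1+f(\lambda)\big)\Big).$$
*For $\alpha\ge1/2$, we have $\mathcal R^{\rm cen}=\Theta(DT)$. If $\epsilon\le1$, Algorithm 1 with $\gamma=1/2$ attains the rate for all $\alpha\le1/4$ and all $D\ge1$ simultaneously.*

Two regimes use knowledge of $\alpha$. For $1/4<\alpha<1/2$ we take $\gamma=1-2\alpha$. When $\epsilon$ is large and $\alpha$ is very small, we add a short screening step (Appendix D). Neither uses $D$.

## 7 Conclusion

We have characterized the minimax regret of private and robust MABs up to universal constants for both moment classes. The upper bounds rest on private comparisons of a stable extension of the mean. The algorithm is given $T$ and $k$, and the analysis uses that each arm has a fixed outlier law, as in Huber's model. We do not address outliers chosen adaptively over time.

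## A Useful Lemmas

**Lemma 1 (Bernstein).** *Let $V_1,\dots,V_n$ be i.i.d. with $0\le V_i\le1/t$ and $\mathbb EV_i^2\le1$. Each of the events $\pm(\frac1n\sum_iV_i-\mathbb EV_1)\ge t$ has probability at most $e^{-3nt^2/8}$.*

**Lemma 2 (Dvoretzky–Kiefer–Wolfowitz [Mas90]).** *The empirical distribution function $\hat F$ of $n$ i.i.d. samples from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>t)\le2e^{-2nt^2}$.*

**Lemma 3 (Bretagnolle–Huber [LS20, Theorem 14.2]).** *For every event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.*

**Lemma 4.**

*(a) The function $f$ is decreasing, $f(x/C)\le Cf(x)$ for $C\ge1$, and $\min\{T,K/x\}\log2\le Kf(x)\le T$.*

*(b) We have $Kf(\epsilon)\le\Phi_\epsilon\le T$ and $\Phi_{\epsilon/2}\le2\Phi_\epsilon$. If $\epsilon\ge1$, then $\Phi_\epsilon\le6\sqrt{KT}$.*

*Proof.* Part (a) and the bound on $\Phi_{\epsilon/2}$ follow from monotonicity and concavity of the logarithm. For the rest, put $z=\log(1+\epsilon T/K)$, so that $\Phi_\epsilon=\frac K\epsilon\min\{k,z\}e^{z/k}$. We have
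$$z\le\min\{k,z\}e^{z/k}\le ze^{z/2}\le e^z-1.$$
Treating $k\le4$ and $k>4$ separately also gives $\min\{k,z\}e^{z/k}\le4e^{z/2}$. For $\epsilon\ge1$ this is at most $4\sqrt{2\epsilon T/K}$. ∎

## B Proofs of Section 4

Let $N_a$ be the number of pulls of arm $a$. The private part of the next lemma is a version of an inequality in [AB22], which we prove directly.

**Lemma 5.** *Let two instances differ only in arm $i$, whose observed laws are $F$ and $F'$. Let $\mathbb P,\mathbb P'$ be the corresponding laws of the action sequence of an $\epsilon$-DP algorithm. Then $\mathrm{KL}(\mathbb P\|\mathbb P')\le\iota(F,F')\,\mathbb EN_i$, where*
$$\iota(F,F')=\min\big\{\mathrm{KL}(F\|F'),\ \log\big(1+(e^\epsilon-1)\mathrm{TV}(F,F')\big)\big\}.$$

*Proof.* The bound $\mathrm{KL}(F\|F')\mathbb EN_i$ is the divergence decomposition [LS20, Lemma 15.1] followed by data processing.

For the other bound, fix $\mathbf a$ and write $\mathbb P(\mathbf a)=\int\pi(\mathbf a\mid x)\prod_tF_{a_t}(dx_t)$. Replace $F$ by $F'$ in one coordinate with $a_t=i$ at a time. Integrating out the other coordinates leaves a function $\psi(x_t)$ with $\sup\psi\le e^\epsilon\inf\psi$. Hence
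$$\int\psi\,dF-\int\psi\,dF'\le\mathrm{TV}(F,F')(\sup\psi-\inf\psi)\le(e^\epsilon-1)\mathrm{TV}(F,F')\int\psi\,dF'.$$
Therefore $\mathbb P(\mathbf a)\le(1+(e^\epsilon-1)\mathrm{TV}(F,F'))^{N_i(\mathbf a)}\,\mathbb P'(\mathbf a)$. Take logarithms and average under $\mathbb P$. ∎

**Lemma 6.** *Let $P_\pm$ belong to one of the two classes and have means $\mu_0\pm\Delta$. Let $F_\pm=(1-\alpha)P_\pm+\alpha G_\pm$. If $\iota>0$ and $\iota(F_-,F_+)\le\iota$, the minimax regret for that class is at least $K\Delta f(\iota)/16$. If $F_-=F_+$, it is at least $T\Delta/16$.*

*Proof.* Let $R$ be the worst-case regret of an $\epsilon$-DP algorithm. In the first instance, arm 1 has inlier and outlier law $\delta_{\mu_0}$, and all other arms are $(P_-,G_-)$. Some arm $i\ge2$ has $\mathbb EN_i\le R/((K-1)\Delta)$. In the second instance, change that arm to $(P_+,G_+)$.

With $E=\{N_1\le T/2\}$, the two regrets are at least $\frac{T\Delta}2\mathbb P(E)$ and $\frac{T\Delta}2\mathbb P'(E^c)$. Put $y=\iota R/((K-1)\Delta)$. Lemmas 3 and 5 give $R\ge T\Delta e^{-y}/8$, so $ye^y\ge\iota T/(8K)$. Since $\sinh y\ge y$,
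$$e^{2y}\ge1+2ye^y\ge1+\frac{\iota T}{4K}\ge\Big(1+\frac{\iota T}K\Big)^{1/4}.$$
Thus $R\ge(K-1)\Delta f(\iota)/8\ge K\Delta f(\iota)/16$. For the last claim let $\iota\to0$. ∎

**Proof of Theorem 1.** It suffices to prove each term separately. Where $G_\pm$ is not specified, take $G_\pm=P_\pm$. For $p\in(0,1]$, let
$$U_p=(1-p)\delta_0+p\,\delta_{p^{-1/k}/2}.$$
This law has mean $p^{1-1/k}/2$ and $L^k$ norm $1/2$, so it lies in both classes. Cases 1–3 apply to both classes, and Cases 4 and 5 to the central class.

**Case 1: sampling noise.** Let $P_\pm$ be supported on $\{-\frac12,\frac12\}$ with means $\pm\Delta$, where $\Delta=\frac14\sqrt{K/T}$. Their KL divergence is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2=K/T$. Lemma 6 gives $\Omega(\sqrt{KT})$.

**Case 2: privacy.** By Case 1 and Lemma 4(b), we may assume $\epsilon\le1$. Take $P_-=\delta_0$, $P_+=U_p$ and $\iota=2\epsilon p$. With $\rho=\epsilon T/K$, Lemma 6 gives regret at least
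$$\frac K{128\epsilon}\,p^{-1/k}\log(1+\rho p).$$
If $\rho\le e^k$, take $p=1$ and note that $(1+\rho)^{1/k}\le\sqrt2e$. Otherwise take $p=e^k/\rho$, for which $p^{-1/k}\log(1+\rho p)\ge k\rho^{1/k}/e$. Both choices give $\Omega(\Phi_\epsilon)$.

**Case 3: bias.** For $\alpha>0$, take $P_-=\delta_0$, $G_-=\delta_{\alpha^{-1/k}/2}$ and $P_+=U_\alpha$. Then $F_-=F_+$, which gives $\Omega(T\alpha^{1-1/k})$. This completes (1). It also gives the third term of (2) when $\alpha\le1/4$.

**Case 4: large contamination.** For $1/4<\alpha<1/2$, put
$$q=\frac{1-2\alpha}{2(1-\alpha)}\le\min\Big\{\frac13,1-2\alpha\Big\},\qquad s=\min\Big\{D,\frac{(1-2\alpha)^{-1/k}}4\Big\}.$$
Take $P_\pm=(1-q)\delta_{\pm s}+q\delta_{\mp s}$ and $G_\pm=\delta_{\mp s}$. The centered $L^k$ norm of $P_\pm$ is at most $2\|X\mp s\|_k=4sq^{1/k}\le1$. Both $F_\pm$ are uniform on $\{-s,s\}$, and $\Delta=(1-2q)s\ge s/3$. Lemma 6 gives the third term of (2).

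For $\alpha\ge1/2$, both $\delta_D$ and $\delta_{-D}$ can be contaminated to the uniform law on $\{-D,D\}$. This gives $\Omega(DT)$.

**Case 5: range.** Let $\alpha<1/2$, $P_\pm=\delta_{\pm D}$ and $G_\pm=\delta_{\mp D}$. Then $\mathrm{TV}(F_-,F_+)=1-2\alpha$ and $\mathrm{KL}(F_-\|F_+)=(1-2\alpha)\log\frac{1-\alpha}\alpha$. We claim that $\iota(F_-,F_+)\le3\lambda$.

- If $\epsilon\ge\log\frac{1-\alpha}\alpha$, the KL divergence equals $\lambda$.
- Otherwise, if $\epsilon\le1$, then $\iota(F_-,F_+)\le2\epsilon(1-2\alpha)=2\lambda$.
- In the remaining case $1<\epsilon<\log\frac{1-\alpha}\alpha$. Then $1-2\alpha>1/3$ and $\iota(F_-,F_+)\le\epsilon\le3\lambda$.

Lemmas 6 and 4(a) now give $\Omega(KDf(\lambda))$.

Finally, let a uniformly random arm have constant reward $D$, and let the others have constant reward $-D$. The good arm is pulled by round $t$ with probability at most $t/K$. So the regret is at least $2D\sum_{t\le K}(1-t/K)=D(K-1)$. ∎

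## C Proofs of Section 6.1

### C.1 The functional $\theta$

**Lemma 7.** *Let $Y,Y'\ge0$ be defined on a common probability space.*

*(a) $\phi(Y)=\max\{\mathbb EZ:0\le Z\le Y,\ \mathbb EZ^k\le1\}$. In particular, $\phi(Y)=\mathbb EY$ if $\mathbb EY^k\le1$.*

*(b) $\phi(Y)-\phi(Y')\le\min\{\mathbb E(Y-Y')_+,\ \mathbb P(Y\ne Y')^{1-1/k}\}$.*

*(c) Let $\hat\phi$ be $\phi$ of the empirical law of $n$ independent copies of $Y$. For $t\in(0,1]$,*
$$\mathbb P(|\hat\phi-\phi(Y)|>2t)\le3e^{-3nt^2/8}.$$

No moment assumption on $Y$ is needed.

*Proof.* (a) The variable $Y\wedge M_Y$ is feasible by monotone convergence. It is clearly optimal if $M_Y=\infty$.

For finite $M>0$, the map $z\mapsto z-z^k/(kM^{k-1})$ increases on $[0,M]$ and decreases afterwards. So every feasible $Z$ satisfies
$$\mathbb EZ\le\mathbb E\,h_M(Y)+\frac1{kM^{k-1}},\qquad h_M(y):=y\wedge M-\frac{(y\wedge M)^k}{kM^{k-1}}.\tag{5}$$
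If $M_Y<\infty$, continuity gives $\mathbb E(Y\wedge M_Y)^k=1$. The bound in (5) at $M=M_Y$ then equals $\phi(Y)$.

(b) Let $Z$ be optimal for $Y$. Then $Z\wedge Y'$ is feasible for $Y'$. The difference $Z-Z\wedge Y'$ is at most $(Y-Y')_+$ and at most $Z\mathbf 1\{Y\ne Y'\}$. Apply Hölder's inequality to the latter.

(c) Write $\hat{\mathbb E}$ for the empirical average.

*Upper deviation.* Let $M=\min\{M_Y,1/t\}$. We have $0\le h_M(Y)\le Y\wedge M\le1/t$, and $\mathbb E(Y\wedge M)^2\le1$ because $k\ge2$. Apply (5) to the empirical law and then Lemma 1. With probability at least $1-e^{-3nt^2/8}$,
$$\hat\phi\le t+\mathbb E[Y\wedge M]+\frac{1-\mathbb E(Y\wedge M)^k}{kM^{k-1}}.$$
The fraction is zero if $M=M_Y$, and at most $t$ if $M=1/t$. So $\hat\phi\le\phi(Y)+2t$.

*Lower deviation.* We may assume $\phi(Y)>2t$. Let $Z=Y\wedge M_Y$, and choose $M>0$ with $\mathbb E(Z-M)_+=t$. Since $(Z-M)_+\le Z^2/M$, we have $M\le1/t$. By convexity,
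$$Z^k\ge(Z\wedge M)^k+kM^{k-1}(Z-M)_+.$$
Thus $V=(Z\wedge M)^k/(kM^{k-1})$ satisfies $\mathbb EV\le1/(kM^{k-1})-t$ and $0\le V\le Z\wedge M$. Apply Lemma 1 to $V$ and to $Z\wedge M$. With probability at least $1-2e^{-3nt^2/8}$,
$$\hat{\mathbb E}(Z\wedge M)^k\le1\qquad\text{and}\qquad\hat{\mathbb E}[Z\wedge M]\ge\phi(Y)-2t.$$
Part (a) for the empirical law gives $\hat\phi\ge\phi(Y)-2t$. ∎

**Lemma 8.** *For all laws $F,F'$ and all $c\le c'$,*
$$0\le H(F,c')-H(F,c)\le c'-c,\qquad|H(F,c)-H(F',c)|\le2B\,\mathrm{TV}(F,F')^{1-1/k}.$$

*Proof.* Moving from $c$ to $c'$ decreases $(X-c)_+$ and increases $(c-X)_+$, by amounts that sum to $c'-c$ pointwise. By Lemma 7(b), the two $\phi$ terms together lower $H$ by an amount in $[0,c'-c]$. For the second claim, apply Lemma 7(b) under a maximal coupling of $F$ and $F'$. ∎

**Lemma 9.** *Let $F=(1-\alpha)P+\alpha G$, where $\alpha\le(1-\gamma)/2$ and $P$ has mean $\mu$ and $k$-th central moment at most one.*

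*(a) $|\theta(F)-\mu|\le2B\alpha^{1-1/k}$.*

*(b) Let $x\sim F^n$ and $v\in(0,1]$. With probability at least $1-8e^{-n\gamma^2v^2/128}$, every $x'$ with $d(x,x')\le n\gamma v^\kappa/16$ satisfies $|\hat\theta(x')-\theta(F)|<Wv/2$.*

*Proof.* Markov's inequality gives $P(|X-\mu|>B/2)\le\gamma/4$. So $F$ gives mass at least $\frac{1+\gamma}2(1-\frac\gamma4)>\frac12+\frac\gamma4$ to $[\mu-B/2,\mu+B/2]$. Hence
$$|Q_F(s)-\mu|\le B/2\qquad\text{whenever }|s-\tfrac12|\le\gamma/4.\tag{6}$$
Write $c=c(F)$.

(a) By (6), $|c-\mu|\le B/2$. Under $P$ we thus have $\|X-c\|_k\le1+B/2\le B$. Lemma 7(a) gives $H(P,c)=\mu$. Now apply Lemma 8 with $\mathrm{TV}(F,P)\le\alpha$.

(b) Let $\hat F$ and $\hat F'$ be the empirical laws of $x$ and $x'$. Apply Lemma 2, and apply Lemma 7(c) twice with $t=v/8$. Outside an event of probability at most $2e^{-n\gamma^2v^2/128}+6e^{-3nv^2/512}\le8e^{-n\gamma^2v^2/128}$,
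$$\|\hat F-F\|_\infty\le\gamma v/16,\qquad|H(\hat F,c)-H(F,c)|\le Bv/2.$$
Then $\|\hat F'-F\|_\infty\le\eta:=\gamma v/8$, so $Q_F(s-\eta)\le Q_{\hat F'}(s)\le Q_F(s+\eta)$ on the window defining $c$. By (6), shifting that window by $\eta$ changes the integral of $Q_F$ by at most $\eta B$. Thus $|c(\hat F')-c|\le4\eta B/\gamma=Bv/2$. Lemma 8 now gives
$$|\hat\theta(x')-H(\hat F',c)|\le Bv/2,\qquad|H(\hat F',c)-H(\hat F,c)|\le2B(\gamma/16)^{1-1/k}v<Bv/2.$$
The three errors sum to less than $3Bv/2=Wv/2$. ∎

**Proof of Theorem 2.** The functional $\theta$ is translation equivariant, so $A$ and $A^c$ are nonempty and $\sigma$ is finite. For neighboring inputs on the same side of $A$, the values of $\sigma$ differ by at most one. For neighbors on opposite sides, they are $\frac12$ and $-\frac12$. So $\sigma$ has sensitivity one and $\texttt{PRC}$ is $\epsilon$-DP. Inequality (4) is Lemma 9(a).

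Let $s=n\gamma v^\kappa/16$, and suppose that the event of Lemma 9(b) holds for both samples. If $\xi\ge u+v$, every point within distance $s$ of $z$ lies in $A$. Then $d(z,A^c)$ is a positive integer exceeding $s$, so $\sigma(z)>s/2$. In the same way, $\xi\le u-v$ gives $\sigma(z)<-s/2$. The error probability is therefore at most
$$16e^{-n\gamma^2v^2/128}+e^{-\epsilon s/2}\le17e^{-nI(v)/128}\le17e^{-2Lv/u}\le e^{-Lv/u},$$
where we used (3) and $L\ge4$. ∎

### C.2 Regret analysis

We work under the assumptions of Theorem 2. For $a\in S_0$, define the normalized gap $g_a=(\max_{b\in S_0}\theta_b-\theta_a)/W$, and let $g_{\max}$ be the largest one. The *cost* of a set of pulls is the sum of their normalized gaps. Every call to $\texttt{PRC}$ uses fresh rewards, so Theorem 2 holds conditionally on the past.

**Lemma 10.** *Let $S\subseteq S_0$ be nonempty, $u\in(0,1]$ and $L\ge4$. Let $\ell=\texttt{Knockout}(S,u,L)$, $m=\min_{a\in S}g_a$ and $\Sigma=\sum_{a\in S}g_a$.*

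*(a) The call makes $O(|S|L/I(u))$ pulls, and their expected cost is $O(\Sigma L/I(u))$. Moreover, $\mathbb Eg_\ell\le4\Sigma/|S|$.*

*(b) $\mathbb P(g_\ell-m>4u)\le e^{-L}$ and $\mathbb E[g_\ell-m]\le4u+g_{\max}e^{-L/u}$.*

*Proof.* Write $w_j=u/j^2$. Consider a pair in stage $j$ whose gaps differ by $x\ge0$.

(a) When the worse entry is placed first, it is kept with probability at most $e^{-L-j}$, by Theorem 2 with $v=w_j$. Overall it is kept with probability at most $(1+e^{-L-j})/2$. The expected gap of the kept entry is therefore at most $(1+e^{-L-j})/2$ times the sum of the two gaps.

Let $\Sigma_j$ be the sum of gaps in the list after stage $j$. Since $\Sigma_0\le2\Sigma$ and $\prod_j(1+e^{-L-j})\le2$, we get $\mathbb E\Sigma_j\le4\cdot2^{-j}\Sigma$. The last stage gives the bound on $\mathbb Eg_\ell$. By (3), each entry in stage $j$ is pulled $O(j^5L/I(u))$ times. The other two claims follow because $\sum_jj^52^{-j}<\infty$.

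(b) Let $d_j$ be the increase of the smallest gap in the list during stage $j$, so that $g_\ell-m=\sum_jd_j$. Consider the pair containing a best entry. Then $d_j\le x$, and $d_j=0$ if that entry is kept.

If $x\ge2w_j$, apply Theorem 2 with $v=\min\{1,x/2\}$. In either order, the worse entry is kept with probability at most $e^{-(L+j)v/w_j}$. This gives $\mathbb P(d_j>2w_j)\le e^{-L-j}$. For the expectation, condition on the past and distinguish three cases.

- If $x<2w_j$, then $d_j\le2w_j$.
- If $2w_j\le x\le2$, then $\mathbb Ed_j\le xe^{-x/(2w_j)}\le2w_j$.
- If $x>2$, then $\mathbb Ed_j\le g_{\max}e^{-(L+j)/w_j}\le g_{\max}e^{-L/u-j}$.

Sum over $j$, using $\sum_j2w_j\le4u$ and $\sum_je^{-j}\le1$. ∎

**Proof of Theorem 3.**

**Privacy.** Fix the ordering coins and a sequence of answers of $\texttt{PRC}$. These determine the actions and the disjoint blocks of rounds used by the calls. The probability of this sequence is a product with one factor for each completed call. Changing one reward changes at most one factor, by a ratio of at most $e^\epsilon$. Summing over answers and averaging over coins proves $\epsilon$-DP.

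**Setup.** If $J=0$, then $T\le K/\lambda_0$ and the trivial bound $T\Delta_{\max}$ suffices. So assume $J\ge1$. Costs are nonnegative, so we may analyze the longer process that completes all phases and then plays $\ell_J$ for $T$ rounds.

By (3) and the choice of $J$,
$$\frac K{4T}<I(u_J)\le\frac KT,\qquad2^{J-1}<\frac{\lambda_0T}K\le4^J.\tag{7}$$
Put $n_\tau=L_\tau/I(u_\tau)$. By (3) and (7),
$$n_{\tau+1}\le4n_\tau,\qquad\sum_{\tau\le t}n_\tau\le\sum_{s\ge0}\frac{(L_t+2s)2^{-s}}{I(u_t)}\le3n_t,\qquad n_J\le\frac{16T}K,\qquad n_0\lesssim f(\lambda_0).\tag{8}$$

**Step 1: a good arm stays active.** Let $m_\tau=\min_{a\in S_\tau}g_a$. This sequence is nondecreasing and $m_0=0$. Given $\ell_\tau$, a fixed best arm of $S_\tau$ is removed with probability at most $e^{-L_\tau}$. The leader is never removed. Also $L_\tau/u_\tau\ge(1+\tau)L_\tau\ge2J$. So Lemma 10(b) gives
$$\mathbb E[m_{\tau+1}-m_\tau]\le e^{-L_\tau}\,\mathbb E[g_{\ell_\tau}-m_\tau]\le e^{-L_\tau}\big(4u_\tau+g_{\max}e^{-2J}\big).$$
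Here $e^{-L_\tau}u_\tau=e^{-4}(2/e^2)^{J-\tau}u_J$, and $e^{-2J}\le K/(\lambda_0T)$ by (7). Sum over $\tau<J$ and apply Lemma 10(b) to phase $J$ to obtain
$$T\,\mathbb Em_J\le T\,\mathbb Eg_{\ell_J}\lesssim Tu_J+Kg_{\max}/\lambda_0.\tag{9}$$
This bounds the cost of the final $T$ pulls.

**Step 2: cost of the phases.** In the removal step of phase $\tau$, the leader is pulled $O(|S_\tau|n_\tau)$ times and every other active arm $O(n_\tau)$ times. By Lemma 10(a), the expected cost of the whole phase, given the past, is $O(n_\tau\sum_{a\in S_\tau}g_a)$.

Fix an arm with $g_a>0$, and define the decreasing events $E_\tau=\{a\in S_\tau,\ m_\tau<g_a/2\}$. For $\tau\le J$,
$$g_a\mathbf 1\{a\in S_\tau\}\le2m_J+g_a\mathbf 1_{E_\tau}.$$
By (8), the first term contributes $O(T\,\mathbb Em_J)$ over all arms and phases.

For the second term, let $t$ be the first phase with $12u_t\le g_a$, or $t=J$ if there is none. Suppose that $t\le\tau<J$ and that $E_\tau$ holds. Then $g_a\ge m_\tau+6u_\tau$. By Lemma 10(b), the leader satisfies $g_{\ell_\tau}\le g_a-2u_\tau$ with probability at least $1-e^{-4}$. In that case arm $a$ is removed with probability at least $1-e^{-4}$. Thus $\mathbb P(E_{\tau+1})\le2e^{-4}\mathbb P(E_\tau)\le\mathbb P(E_\tau)/16$, and (8) gives
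$$\sum_{\tau\le J}n_\tau\mathbb P(E_\tau)\le3n_t+n_t\sum_{s\ge1}(4/16)^s\le4n_t.$$
If $t\ge1$, then $g_a<12u_{t-1}=24u_t$. If $t=0$, the arm contributes $O(g_an_0)$. Together with (9), the total expected cost is
$$\lesssim Tu_J+K\max_{t\le J}u_tn_t+\frac{Kg_{\max}}{\lambda_0}+f(\lambda_0)\sum_ag_a.\tag{10}$$

**Step 3: evaluation.** Let $\rho=\gamma\epsilon T/K$. By (7), $\rho>2^{J-1}\ge1$, so $J\lesssim\log(1+\rho)$. The upper bound on $I(u_J)$ gives
$$Tu_J\le\frac{\sqrt{KT}}\gamma+\frac K{\gamma\epsilon}\rho^{1/k}.$$
The lower bound on $I(u_J)$ gives $1/(\gamma^2u_J)\le2\gamma^{-1}\sqrt{T/K}$ and $u_J^{-1/(k-1)}\le2\rho^{1/k}$. With $s=J-t\in[0,J]$,
$$u_tn_t=(2s+4)\max\Big\{\frac{2^{-s}}{\gamma^2u_J},\ \frac{2^{-s/(k-1)}u_J^{-1/(k-1)}}{\gamma\epsilon}\Big\}\lesssim\frac{\sqrt{T/K}}\gamma+\frac{\min\{k,J\}\rho^{1/k}}{\gamma\epsilon}.$$
So the first two terms of (10) are $O(\sqrt{KT}/\gamma+\Phi_{\gamma\epsilon})$.

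Finally, (4) gives $|Wg_a-\Delta_a|\le4B\alpha^{1-1/k}$. Multiply (10) by $W\lesssim\gamma^{-1/k}$, and replace $Wg_a$ by $\Delta_a$ both in the cost and in the bound. Since $K/\lambda_0\le T$ and $Kf(\lambda_0)\le T$, these replacements add $O(\gamma^{-1/k}T\alpha^{1-1/k})$.

The argument used only $|S_0|\le K$, so it applies to every initial set. ∎

## D Proofs of Sections 6.2 and 6.3

The lower bounds are Theorem 1. By Lemma 4(a), the last two terms in Theorem 3 are $O(K\Delta_{\max}f(\lambda_0))$. For $\gamma=1/2$ and $\alpha\le1/4$, Theorem 3 and Lemma 4(b) therefore give
$$\mathcal R_T\lesssim\sqrt{KT}+\Phi_\epsilon+T\alpha^{1-1/k}+K\Delta_{\max}f(\lambda_0),\qquad\lambda_0=\min\{1/4,\epsilon/2\}.\tag{11}$$

**Proof of Theorem 4.** Here $\Delta_{\max}\le2$, and the halved inlier rewards have $k$-th central moment at most one. If $\alpha>1/4$, the trivial bound $2T\le8T\alpha^{1-1/k}$ suffices. Otherwise use (11). By Lemma 4,
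$$Kf(\lambda_0)\le4Kf(1)+2Kf(\epsilon)\le24\sqrt{KT}+2\Phi_\epsilon.\qquad∎$$

**Proof of Theorem 5.** Every algorithm has regret at most $2DT$, which settles $\alpha\ge1/2$. Put
$$h=T/K,\qquad\Lambda=\min\{\epsilon,\ \log(1/\alpha),\ \tfrac12\log h\}.$$

**Case 1: $\alpha\le1/4$ and $\Lambda\le10$.** Use (11). If $\frac12\log h\le10$, then $f(\lambda_0)\le h=O(1)$. Otherwise $\lambda\le\min\{\epsilon,10\}\le40\lambda_0$, so $f(\lambda_0)\le40f(\lambda)$. This case includes every $\epsilon\le1$ and uses neither $\alpha$ nor $D$. It therefore also proves the last claim of the theorem.

**Case 2: $1/4<\alpha<1/2$.** Take $\gamma=1-2\alpha$. Since $\log\frac{1+\gamma}{1-\gamma}\le4\gamma$, we have $\lambda\le4\lambda_0$ and $f(\lambda_0)\le4f(\lambda)$.

If $D\le\gamma^{-1/k}$ or $\lambda_0T\le K$, the claimed rate is $\Omega(DT)$ and there is nothing to prove. Otherwise $\sqrt{KT}/\gamma\le T$, and $\Phi_{\gamma\epsilon}\le T$ by Lemma 4(b). Theorem 3 then gives $\mathcal R_T\lesssim T\gamma^{-1/k}+KDf(\lambda)$, as required.

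**Case 3: $\Lambda>10$.** Here $\alpha<e^{-10}$. We take $\gamma=1/2$, so $\lambda_0=1/4$, and first screen the arms with a cheaper comparison.

Let $w=h^{1/4}$ and $n=\lceil16\Lambda^{-1}\log h\rceil$. The test $\texttt{Vote}(a,b)$ pulls each arm $n$ times and answers yes if
$$\#\{i:x_i-y_i>w\}+\mathrm{Lap}(1/\epsilon)>n/2.$$
It is $\epsilon$-DP. Call an index $i$ bad if $|x_i-y_i-\mu_a+\mu_b|\ge w$. By Chebyshev's inequality, this has probability at most $2\alpha+2/w^2\le4e^{-\Lambda}$. The probability of at least $n/4$ bad indices is at most
$$2^n(4e^{-\Lambda})^{n/4}\le e^{-\Lambda n/8}\le h^{-2}.$$
The noise has magnitude at least $n/4$ with probability $e^{-\epsilon n/4}\le h^{-2}$. Except with probability $2h^{-2}$, the test therefore answers no if $\mu_a\le\mu_b$, and yes if $\mu_a\ge\mu_b+2w$.

The algorithm has three steps.

1. Run $\lceil\log_2h\rceil$ knockout stages on $[K]$. In a pair $(a,b)$, keep $a$ if $\texttt{Vote}(a,b)$ answers yes, and keep $b$ otherwise. Keep any unpaired arm. At most $\lceil K/h\rceil$ arms remain.
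2. Apply $\texttt{Knockout}(\cdot,1,\log h)$ to these arms to obtain $\ell$.
3. Let $S_0$ consist of $\ell$ and all other $a\in[K]$ for which $\texttt{Vote}(\ell,a)$ answers no. Run Algorithm 1 from $S_0$, with the same $K$ and $T$, until the horizon ends.

Each reward enters at most one private test, so the privacy argument of Theorem 3 applies.

The screening makes at most $2K$ calls to $\texttt{Vote}$. Step 2 makes no pulls if one arm remains, and otherwise $O((K/h)\log h)=O(K)$ pulls by Lemma 10(a). The screening regret is thus $O(KDn)$. Since $1\le\lambda\le\min\{\epsilon,\log(1/\alpha)\}$, we have $n\lesssim1+f(\lambda)$.

In each stage of step 1, the best remaining mean drops by more than $2w$ with probability at most $2h^{-2}$. By Lemma 10(b) and (4), step 2 loses $O(1)$ except with probability $1/h$. Hence $\Delta_\ell=O(w\log h)$ with probability $1-O(1/h)$. For a large universal $C$, each arm with $\Delta_a>Cw\log h$ then enters $S_0$ with probability $O(1/h)$. It follows that
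$$\mathbb E\sum_{a\in S_0}\Delta_a\lesssim Kh^{1/4}\log h+KD/h.$$

A fixed optimal arm is excluded from $S_0$ with probability at most $2h^{-2}$. This adds at most $4DTh^{-2}\le4KD$ to the regret. Gaps within $S_0$ are at most the original gaps, and $f(1/4)\lesssim\log h$. So Theorem 3 bounds the remaining regret by a constant times
$$\sqrt{KT}+\Phi_\epsilon+T\alpha^{1-1/k}+KD+\big(Kh^{1/4}\log h+KD/h\big)\log h.$$
The last term is $O(K\sqrt h+KD)=O(\sqrt{KT}+KD)$, which completes the proof. ∎
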